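# When One Size Fits All: A Sharp Threshold for Randomized Paper Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Conferences randomize their paper assignments for several reasons, each with its own measure of randomness. Xu, Jecmen, Song and Fang showed that on random similarity matrices with $k$ levels, their Perturbed Maximization (PM) algorithm optimizes five such measures at once among the assignments of maximum quality. Their theorem needs reviewer loads that grow logarithmically with the number $n_r$ of reviewers, and it needs half of the reviewing capacity to stay unused. We remove both requirements and determine how far the conclusion extends. For constant loads and $k=o(n_r)$, we prove a sharp threshold at $k-1=I\cdot n_r/\ln n_r$, where $I$ is an explicit function of the load parameters. Below the threshold, PM is optimal in all five measures with high probability. Above it, no assignment is, whichever algorithm computes it.

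## 1 Introduction

Large conferences match submissions to reviewers by optimization. There is a set $\mathcal P$ of $n_p$ papers, each requiring $\ell_p$ reviews, and a set $\mathcal R$ of $n_r$ reviewers, each accepting at most $\ell_r$ papers. A similarity $S_{p,r}$ estimates how well reviewer $r$ suits paper $p$. Randomizing the outcome hinders collusion, protects anonymity [2], and allows other assignment policies to be evaluated afterwards [4].

A randomized **assignment** is a matrix $\mathbf x\in[0,1]^{n_p\times n_r}$ of marginal probabilities, with row sums $\ell_p$ and column sums at most $\ell_r$. **Probability Limited Randomized Assignment (PLRA)** [2] fixes a cap $Q\in(0,1]$ and solves

$$\text{maximize }\ \mathrm{Quality}(\mathbf x)=\sum_{p,r}S_{p,r}x_{p,r}\quad\text{over assignments with all }x_{p,r}\le Q.\tag{PLRA}$$

This program can have many solutions, some far more random than others. Xu et al. [1] proposed **Perturbed Maximization (PM)**, which replaces the objective by a concave one. Their main theorem says that, on a random similarity matrix, PM is at least as good as every PLRA solution in quality and in five randomness metrics.

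That theorem assumes $\ell_r\ge c\ln n_r$ for a large $c$, and $2n_p\ell_p\le n_r\ell_r$. In practice a reviewer handles a few papers however large the conference is, and spare capacity is scarce. The theorem also leaves open whether some other algorithm could succeed outside its range.

This work makes three contributions. **(1).** We prove a finite-size guarantee that contains the theorem of [1] and allows constant loads, vanishing spare capacity and more similarity levels (Theorem 1). **(2).** For constant loads, we show that PM dominates PLRA up to an explicit threshold on the number of levels (Theorem 2(a)). **(3).** We show that beyond this threshold no assignment dominates PLRA (Theorem 2(b)). The range in (2) is therefore optimal over all algorithms, including its leading constant.

## 2 Related Work

PLRA is due to Jecmen et al. [2]. The metrics, PM, the random model and the Balanced Greedy algorithm used below are due to Xu et al. [1]. Cui et al. [3] add soft constraints to PM, scale it up and evaluate it experimentally. To our knowledge, Theorem 3 of [1] is the strongest earlier dominance guarantee in this model, and no converse was known.

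A second line of work asks when one point of a polytope minimizes all symmetric convex functions. Base polyhedra have such a point [5] and are characterized by a strong form of this property [6]. The property can fail for the integer points of an intersection of two base polyhedra [7]. These results do not decide what happens on the optimal face of a random assignment problem.

Our converse uses several known devices. Entropy maximizers have a product form (see, e.g., [8]), and quadratic minimizers have a clipped additive form (see, e.g., [9]). We combine multipliers with a large multiple of an LP dual solution as in [10]. The four-part ham-sandwich split comes from range searching [11].

## 3 Randomness Metrics and Problem Statement

Following [1], three metrics should be small:

$$\mathrm{Maxprob}=\max_{p,r}x_{p,r},\qquad \mathrm{AvgMaxp}=\frac1{n_p}\sum_p\max_r x_{p,r},\qquad \mathrm{L2Norm}=\Big(\sum_{p,r}x_{p,r}^2\Big)^{1/2}.$$

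Two should be large:

$$\mathrm{Support}=|\{(p,r):x_{p,r}>0\}|,\qquad \mathrm{Entropy}=-\sum_{p,r}x_{p,r}\ln x_{p,r}.$$

Write $\mathrm{PLRA}(Q)$ for the set of optimal solutions of PLRA.

**Definition 3.1 (Dominance).** An assignment $\mathbf x$ **dominates** PLRA if it is at least as good as every $\mathbf y\in\mathrm{PLRA}(Q)$ in Quality and in all five metrics. It **strictly dominates** PLRA if, in addition, some $\mathbf y\in\mathrm{PLRA}(Q)$ is strictly worse in Support, L2Norm and Entropy.

**Definition 3.2 (Random Instance).** In a random instance, the entries of $\mathbf S$ are independent and uniform on levels $0<v_1<\dots<v_k$. The **average load** is $\mu=n_p\ell_p/n_r$, and the **utilization** is $\rho=\mu/\ell_r$.

**Problem statement.** For which parameters does a random instance have a dominating assignment, and for which does PM find it?

## 4 Perturbed Maximization and Balanced Greedy

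A **perturbation function** is a differentiable, non-decreasing, concave $f:[0,1]\to[0,1]$ with $f(0)=0$. PM maximizes $\sum_{p,r}S_{p,r}f(x_{p,r})$ under the constraints of PLRA. We call $f$ **admissible** if it is strictly concave and $v_{i-1}f'(0)\le v_if'(Q)$ for $2\le i\le k$.

**Theorem (Xu et al. [1, Theorem 3]).** *For a random instance, assume (i) $k\le n_p/c$, (ii) $\ell_r\ge c\ln n_r$, (iii) $\rho\le1/2$ and (iv) $Q(n_r-1)\ge\ell_p$. Let $f$ be a strictly concave perturbation function with $v_{i-1}f'(0)<v_if'(1)$ for all $i$. Then PM strictly dominates PLRA with probability $1-e^{-\Omega(c)}$.*

Every such $f$ is admissible. The proof in [1] goes through an algorithm that ignores reviewer capacities.

> **Balanced Greedy** [1]. For each paper, scan the levels from the highest down. Give $Q$ to every reviewer of the current level if the remaining demand permits. Otherwise divide the remaining demand equally over that level and stop.

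We denote its output by $\mathbf z$. The next lemma is essentially in [1, Appendix B.3]. Appendix A.1 includes a proof for admissible $f$.

**Lemma 4.1.** *Suppose $Qn_r\ge\ell_p$ and all column sums of $\mathbf z$ are at most $\ell_r$. Then $\mathbf z$ dominates PLRA, and it is the unique solution of PM for every admissible $f$.*

## 5 Theoretical Analysis

We begin with a bound that holds at every size.

**Theorem 1.** *For a random instance, assume $\rho<1$ and $Q(n_r-1)\ge\ell_p$. Put $q=\min\{Q,\ k\ell_p/n_r\}$. With probability at least*

$$1-2n_r\exp\Big(-\frac{(1-\rho)^2\ell_r}{26\,q}\Big)-\exp\Big(-\frac{n_pn_r}{10(n_r+k)}\Big),$$

*PM strictly dominates PLRA for every admissible $f$.*

The proof is in Appendix A.2. Under assumptions (i)–(iv), the two error terms are at most $2n_r^{1-c/104}$ and $e^{-c/20}$, so Theorem 1 contains the theorem of [1]. Since $\ell_r/q\ge n_p/k$, assumptions (ii) and (iii) can be replaced by

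$$(1-\rho)^2\max\{\ell_r/Q,\ n_p/k\}\ge c\ln n_r.$$

Assumption (i) can be replaced by $n_p\ge c$ and $k\le n_pn_r/c$.

Our main theorem locates the exact boundary for constant loads. Let $h(u)=u\ln u-u+1$ and $h_+(u)=h(\max\{u,1\})$.

**Definition 5.1 (Overload Rate).**

$$I(\mu)=\min_{j\in\{0,1,2,\dots\}}\Big\{\,j+\frac{\mu}{\ell_p}\,h_+\Big(\frac{\ell_r-jQ}{\mu}\Big)\Big\}.$$

**Theorem 2.** *Fix $\ell_p,\ell_r,Q$ and $\varepsilon\in(0,1)$. Consider random instances with $n_r\to\infty$, $Q\le\mu\le\ell_r$ and $2\le k=o(n_r)$. The parameters $n_p$, $k$ and $v_i$ may otherwise vary freely with $n_r$. The following hold with probability $1-o(1)$.*

*(a) If $k-1\le(1-\varepsilon)I(\mu)\,n_r/\ln n_r$, then PM strictly dominates PLRA for every admissible $f$. Its support is larger than that of every vertex solution of PLRA by a factor $\Omega(n_r/k)$. If $k$ and the $v_i$ are fixed, this also holds for any fixed strictly concave perturbation function.*

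*(b) If $k-1\ge(1+\varepsilon)I(\mu)\,n_r/\ln n_r$, then the minimizer of L2Norm and the maximizer of Entropy over $\mathrm{PLRA}(Q)$ are different. Consequently no assignment dominates PLRA.*

**Remark.** The condition $\mu\le\ell_r$ is necessary for feasibility. The condition $\mu\ge Q$ holds whenever the average reviewer receives at least one paper. Two cases illustrate the threshold.

- For $n_p=n_r$, $\ell_p=3$ and $\ell_r=6$, it lies at $k\sim(2\ln2-1)\,n_r/\ln n_r$.
- For fixed $k$, it lies at relative spare capacity $\ell_r/\mu-1\sim\sqrt{2(k-1)\ln n_r/n_p}$. This replaces the requirement $\ell_r/\mu-1\ge1$ of [1].

The proof is in Appendices A.3 and A.4. The rate $I$ describes the likeliest way for Balanced Greedy to overload a reviewer: $j$ papers with almost no other top-level reviewer contribute $Q$ each, and ordinary papers supply the rest. The minimum need not occur at $j=0$. For $\ell_p=\mu=Q=1$ and $\ell_r=4$ it occurs at $j=1$.

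Part (b) needs more than an overload, since a different algorithm might repair it. We show that a common optimizer of L2Norm and Entropy must have both an additive and a multiplicative form. These forms force many papers to have nearly equal numbers of top-level reviewers, which random fluctuations rule out.

## 6 Conclusion

With constant loads, PM dominates PLRA on essentially the whole range of Theorem 2 in which any assignment can. The impossibility result concerns exact dominance, and it does not say that PM is far from optimal beyond the threshold. Quantifying that gap is left open, as are the critical window and a converse for $k=\Omega(n_r)$ or $\mu<Q$.

## References

1. Y. E. Xu, S. Jecmen, Z. Song, F. Fang. A one-size-fits-all approach to improving randomness in paper assignment. NeurIPS 2023. arXiv:2310.05995.
2. S. Jecmen, H. Zhang, R. Liu, N. B. Shah, V. Conitzer, F. Fang. Mitigating manipulation in peer review via randomized reviewer assignments. NeurIPS 2020.
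3. M. Cui, C. Dai, Y. E. Xu, F. Fang. A unified framework for scalable and robust paper assignment. arXiv:2601.14402, 2026.
4. M. Saveski, S. Jecmen, N. B. Shah, J. Ugander. Counterfactual evaluation of peer-review assignment policies. NeurIPS 2023.
5. A. Tamir. Least majorized elements and generalized polymatroids. *Math. Oper. Res.*, 1995.
6. M. H. H. Schoot Uiterkamp. A characterization of simultaneous optimization, majorization, and (bi-)submodular polyhedra. *Math. Oper. Res.*, 2025.
7. A. Frank, K. Murota. Discrete decreasing minimization, Part I. arXiv:1808.07600.
8. S. Agrawal, V. Mirrokni, M. Zadimoghaddam. Proportional allocation: simple, distributed, and diverse matching with high entropy. ICML 2018.
9. D. A. Lorenz, P. Manns, C. Meyer. Quadratically regularized optimal transport. arXiv:1903.01112.
10. O. L. Mangasarian, R. R. Meyer. Nonlinear perturbation of linear programs. *SIAM J. Control Optim.*, 1979.
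11. D. E. Willard. Polygon retrieval. *SIAM J. Comput.*, 1982.
12. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
13. B. Bollobás. *Random Graphs*, 2nd ed. Cambridge, 2001.
14. A. J. Goldman, A. W. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*, Princeton, 1956.
15. J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

## A Missing Proofs in Sections 4 and 5

Abbreviate $m=n_p$, $n=n_r$, $a=\ell_p$, $b=\ell_r$ and $d=n/k$. An **edge** is a pair with $S_{p,r}=v_k$. In the resulting bipartite graph, $N(p)$ is the neighborhood of paper $p$, $D_p=|N(p)|$, and $\Delta_r$ is the degree of reviewer $r$. We write $e(X,Y)$ for the number of edges in $X\times Y$, and $x(X,Y)$ for the sum of $\mathbf x$ over $X\times Y$.

Let $L_r=\sum_pz_{p,r}$. On edges, $z_{p,r}=\min\{Q,a/D_p\}$, and no entry of the row is larger. If $D_p\ge a/Q$, the row vanishes outside $N(p)$.

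### A.1 Proof of Lemma 4.1

Fix a paper. Let $v_i$ be the lowest level on which its row of $\mathbf z$ is positive, with value $c\le Q$ there. Admissibility gives

$$v_jf'(Q)\ge v_if'(c)\quad(j>i),\qquad v_jf'(0)\le v_if'(c)\quad(j<i).\tag{1}$$

These are the optimality conditions for this row of PM without column constraints. Strict concavity makes the optimum unique. As $\mathbf z$ is feasible, it is the unique solution of PM.

The row also maximizes its own quality, and every maximizer agrees with it outside level $i$. Hence $\mathbf z\in\mathrm{PLRA}(Q)$, and each row of $\mathbf z$ is obtained from the same row of any $\mathbf y\in\mathrm{PLRA}(Q)$ by averaging the entries of one level. Averaging worsens none of the five metrics. ∎

### A.2 Proof of Theorem 1

Let $\sigma=\lceil a/Q\rceil\le n-1$. Call a row **tied** if its $\sigma$-th and $(\sigma+1)$-st largest similarities are equal. Suppose this common level has $T$ reviewers and the higher levels have $H$. Then $H<\sigma<H+T$, so $\mathbf z$ gives the level a total of $a-HQ\in(0,(T-1)Q]$.

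Define $\mathbf z'$ as follows. Independently in each tied row, pick a uniformly random reviewer of that level and divide their probability equally among the other $T-1$. Then $z'_{p,r}\le\min\{Q,2z_{p,r}\}$, and $\mathbf z'$ has the same quality as $\mathbf z$.

Suppose both matrices are feasible and some row is tied. Then Lemma 4.1 applies, and $\mathbf z'\in\mathrm{PLRA}(Q)$ is strictly worse than $\mathbf z$ in Support, L2Norm and Entropy. The theorem therefore follows from the next two claims, a union bound, and the independence of rows.

**Claim A.2.1.** *Each column sum of $\mathbf z$ or $\mathbf z'$ exceeds $b$ with probability at most $\exp(-(1-\rho)^2b/(26q))$.*

*Proof.* A column consists of $m$ independent copies of a variable $X$. Symmetry among reviewers gives $\mathbf E[X\mid D_p]=a/n$. We first show that for $0\le\lambda\le1/16$,

$$\mathbf E[X^2e^{\lambda X/q}]\le12qa/n.\tag{2}$$

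If $q=Q$, this follows from $X\le q$. Otherwise $q=a/d$. When $D_p\ge d/2$ we have $X\le4q$. The opposite event has probability at most $e^{-d/8}$, and on it $X\le a=qd$. So the left side of (2) is at most $(qa/n)(4e^{1/4}+de^{-d/16})\le12qa/n$.

By $e^y\le1+y+y^2e^y/2$ for $y\ge0$, we get $\mathbf Ee^{\lambda X/q}\le\exp\big(\frac{\lambda a}{qn}(1+6\lambda)\big)$. Markov's inequality bounds the probability in question by $\exp\big(-\frac{\lambda b}{q}(1-\rho-6\lambda)\big)$. Take $\lambda=(1-\rho)/16$. ∎

**Claim A.2.2.** *A row is tied with probability at least $n/(10(n+k))$.*

*Proof.* Generate each entry as $v_{\lceil kU\rceil}$ with $U$ uniform on $(0,1)$. Let $U^+>U^-$ be the $\sigma$-th and $(\sigma+1)$-st largest of these variables. Put $g=U^+-U^-$ and $w=U^-/(1-g)\in[U^-,U^+]$. Uniform spacings are Dirichlet distributed, so $g\sim\mathrm{Beta}(1,n)$ and $w\sim\mathrm{Beta}(n-\sigma,\sigma)$ are independent.

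The density of $w$ is unimodal and at most $n$. Its sum over any translate of $\mathbb Z/k$ is thus at most $n+k$. With $\zeta=1/(4(n+k))$, it follows that $w$ is farther than $\zeta$ from $\mathbb Z/k$ with probability at least $1/2$. Also $\Pr[g\le\zeta]\ge1-e^{-n\zeta}\ge7n\zeta/8$. If both events occur, the row is tied. This has probability at least $7n/(64(n+k))$. ∎

### A.3 Proof of Theorem 2(a)

From now on $m=\Theta(n)$ and $d\to\infty$, and "whp" means with probability $1-o(1)$. To prove that an event holds whp, it suffices to prove it along a further subsequence of every subsequence. We use this to separate asymptotic regimes, and we assume that $\mu$ converges.

We need the following standard facts [12, 13].

- **Binomial tails.** A binomial variable with mean $\nu$ is at least $u\nu$ with probability at most $e^{-\nu h_+(u)}$. This is tight up to a factor $e^{o(\nu)}$ if $u$ is bounded, $\nu\to\infty$ and the success probability tends to $0$.
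- **Bennett's inequality.** A binomial variable with variance at most $V$ deviates from its mean by at least $y$ with probability at most $2e^{-(y/2)\ln(1+y/V)}\le2e^{-y^2/(2(V+y))}$.
- **Binomial maxima.** The maximum of $n$ i.i.d. binomial variables with variance $V=\omega(\ln n)$ whp exceeds their common mean by $(1+o(1))\sqrt{2V\ln n}$.
- **Efron–Stein inequality.** If $Z$ is a function of independent rows and $Z_p$ does not depend on row $p$, then $\operatorname{Var}Z\le\sum_p\mathbf E(Z-Z_p)^2$.

Put $I=I(\mu)$ and $j_0=\lceil b/Q\rceil$. Since $b-(j_0-1)Q\le Q\le\mu$, we have $I\le j_0-1$.

Given $\eta\in(0,1/2)$, call a paper **thin** if $D_p\le\eta d$. Markov's inequality applied to $\eta^{\mathrm{Bin}}$ gives, for $1\le i\le k$,

$$\Pr[\mathrm{Bin}(n-1,i/k)\le\eta d]\le\eta^{-\eta d}e^{-(1-\eta)(id-1)}\le e^{1-h(\eta)d-(i-1)d/2}.\tag{3}$$

**Lemma A.1.** *Let $\mathcal O=\{r:L_r>b\}$. Under the hypothesis of Theorem 2(a), whp $\mathcal O=\emptyset$. Under the hypothesis of Theorem 2(b), whp $|\mathcal O|\ge ne^{-(j_0-3/4)d}$, and in particular $\mathcal O\neq\emptyset$.*

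*Proof.* **Case 1: $d/\ln n\to\infty$.** Whp all papers have $D_p=d+O(\sqrt{d\ln n})$ and all reviewers have $\Delta_r=O(d)$. Expanding $d/D_p$ gives

$$\frac daL_r=\Delta_r-\frac1d\sum_{p:\,r\in N(p)}(D_p-d)+O(\ln n).$$

Conditionally on column $r$, the sum of $D_p-1$ over these papers is $\mathrm{Bin}(\Delta_r(n-1),1/k)$. By Bennett's inequality and a union bound, whp the displayed sum is $O(d\sqrt{\ln n})$ for every $r$. Thus, with $V=m(k-1)/k^2=\Theta(d)$,

$$\frac da\Big(\max_rL_r-b\Big)=(1+o(1))\sqrt{2V\ln n}-\Gamma,\qquad \Gamma=\frac{(b-\mu)d}a.$$

Here $\Gamma^2/(2V)=\frac{n}{k-1}\cdot\frac{(b-\mu)^2}{2a\mu}$.

If $\mu\to b$, then $I=(1+o(1))(b-\mu)^2/(2a\mu)$. So $\mathcal O$ is empty under (a) and nonempty under (b). This suffices because $ne^{-(j_0-3/4)d}<1$. If $\lim\mu<b$, then hypothesis (b) cannot hold, and $\Gamma=\Omega(d)$ gives $\mathcal O=\emptyset$.

**Case 2: $d=O(\ln n)$.** Here $k\to\infty$. We claim that for every fixed $\xi>0$ and large $n$,

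$$e^{-(I+\xi)d}\le\mathbf E\min\{1,(L_r-b)_+\}\le\Pr[L_r>b]\le e^{-(I-\xi)d}.\tag{4}$$

For the upper bound, fix a small $\eta$. If $S_{p,r}=v_{k-i}$ with $i\ge1$ and $z_{p,r}>0$, then fewer than $a/Q\le\eta d$ reviewers lie in the top $i$ levels of $p$. Summing (3) over the possible levels of $r$ gives

$$\Pr[p\text{ is thin and }z_{p,r}>0]=O(e^{-h(\eta)d}/k).$$

Papers that are not thin contribute only along edges. The probability that $r$ has at least $\sqrt d$ neighbors with $\eta d<D_p<(1-\eta)d$ is at most $(O(d)e^{-\Omega(d)})^{\sqrt d}=e^{-\omega(d)}$. Outside this event, those neighbors contribute at most $\eta$ in total. Every remaining non-thin neighbor contributes at most $a/((1-\eta)d)$.

Take a union bound over the set of $j$ contributing thin papers, with $j=j_0$ standing for at least $j_0$. Since $m/k=\mu d/a$,

$$\Pr[L_r>b]\le e^{-\omega(d)}+\sum_{j=0}^{j_0}\big(O(d)e^{-h(\eta)d}\big)^j\exp\Big(-\frac{\mu d}a\,h_+\Big(\frac{(1-\eta)(b-jQ-\eta)}\mu\Big)\Big).$$

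As $h(\eta)\to1$ when $\eta\to0$, a small $\eta$ gives the upper bound in (4).

For the lower bound, let $j$ attain the minimum defining $I$. A paper has $N(p)=\{r\}$ with probability $e^{-(1+o(1))d}/k$, and it then contributes $Q$. Exactly $j$ papers do so with probability $e^{-(j+o(1))d}$.

Given this, the number of neighbors of $r$ with $d/2\le D_p\le(1+\eta)d$ is binomial with mean $(1+o(1))\mu d/a$. If it is at least $(1+\eta)(b+\eta-jQ)d/a$, then $L_r\ge b+\eta$. Tightness of the binomial tail bound, with $\eta$ small, completes (4).

Under (a), $Id\ge(1-o(1))\ln n/(1-\varepsilon)$. Since $d=O(\ln n)$, a small $\xi$ gives $\mathbf E|\mathcal O|\to0$.

Under (b), let $Z=\sum_r\min\{1,(L_r-b)_+\}\le|\mathcal O|$. Let $Z_p$ be the same sum with row $p$ of $\mathbf z$ deleted. Then

$$0\le Z-Z_p\le\sum_{r:\,b<L_r\le b+2}z_{p,r}\le a,\qquad\text{so}\qquad\sum_p(Z-Z_p)^2\le a(b+2)|\mathcal O|.$$

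Efron–Stein and (4) give $\operatorname{Var}Z/(\mathbf EZ)^2=O(e^{(I+3\xi)d}/n)$. This tends to $0$ for small $\xi$, because $Id\le\ln n/(1+\varepsilon)$. Hence whp $Z\ge\frac12ne^{-(I+\xi)d}\ge ne^{-(j_0-3/4)d}$. ∎

**Proof of Theorem 2(a).** By Lemmas A.1 and 4.1, whp PM returns $\mathbf z$, which dominates PLRA. Its support contains all edges, and whp there are $(1+o(1))md$ of them.

At a vertex $\mathbf y$ of the feasible polytope, the pairs with $0<y_{p,r}<Q$ form a forest, since otherwise $\mathbf y$ could be perturbed in both directions around a cycle. So $\mathrm{Support}(\mathbf y)\le am/Q+m+n=O(n)$. This proves the claimed ratio. In particular $\mathbf y\ne\mathbf z$ for a vertex solution, and strict convexity gives strict dominance.

If $k$ and the $v_i$ are fixed, whp every row of $\mathbf z$ uses only the top level, with value $c=O(1/n)$. A strictly concave perturbation function has $f'(0)>0$ and a continuous derivative. So (1) holds for large $n$ without admissibility. ∎

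### A.4 Proof of Theorem 2(b)

Call $\mathbf x\in\mathrm{PLRA}(Q)$ **doubly optimal** if it minimizes L2Norm and maximizes Entropy over $\mathrm{PLRA}(Q)$. A dominating assignment respects the cap $Q$ and has optimal quality, so it is doubly optimal. We show that whp no doubly optimal assignment exists, in three steps:

1. We describe doubly optimal assignments on an arbitrary instance (Lemma A.2).
2. We bound the discrepancy of the random graph (Lemma A.3).
3. We reach a contradiction when $(b-\mu)\sqrt d\to\infty$ (Lemma A.4) and when $(b-\mu)\sqrt d$ is bounded (Lemma A.5).

Write $[y]=\min\{Q,\max\{0,y\}\}$.

**Lemma A.2.** *Let $\mathbf x$ be doubly optimal. There are numbers $\alpha_p$, $\beta_r\ge0$, $\phi_p>0$, $\psi_r\in(0,1]$ and $M$, with $M(v_i-v_{i-1})\ge1$ for all $i$, such that*

$$x_{p,r}=[\alpha_p-\beta_r-M(v_k-S_{p,r})]\quad\text{for all pairs},\tag{5}$$

$$x_{p,r}=\phi_p\psi_r\quad\text{for all edges with }0<x_{p,r}<Q.\tag{6}$$

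*Let $B=\{r:(\beta_r,\psi_r)\ne(0,1)\}$, and call $p$ **anchored** if $|N(p)\setminus B|>a/Q$. The numbers can be chosen so that the following hold.*

*(a) If $r\notin B$ and $x_{p,r}<Q$, then $x_{p,r'}=0$ whenever $S_{p,r'}<S_{p,r}$.*

*(b) Every reviewer in $B$ has load $b$ under $\mathbf x$. Moreover $\mathcal O\subseteq B$ and $b|B|\le\sum_{r\in B}L_r$.*

*(c) There is $t\in[0,1]^{\mathcal R}$, zero outside $B$, such that every anchored paper has $x_{p,r}=\alpha_p(1-t_r)$ on $N(p)$ and $x_{p,r}=0$ elsewhere.*

*(d) For each $r\in B$, all anchored papers with $x_{p,r}>0$ have the same $\alpha_p$.*

*Proof.* By strict complementarity [14], PLRA has an optimal dual solution with a positive multiplier on every inequality that is tight throughout $\mathrm{PLRA}(Q)$. Write its reduced costs as $c_{p,r}=S_{p,r}+u_p-w_r$. Here $w_r\ge0$, and $w_r=0$ unless $r$ is full, meaning that it has load $b$.

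If $c_{p,r}>0$ then $x_{p,r}=Q$, and if $c_{p,r}<0$ then $x_{p,r}=0$. The function $-y\ln y$ has infinite slope at $0$, so the entropy maximizer vanishes only where all of $\mathrm{PLRA}(Q)$ vanishes. Therefore

$$x_{p,r}=0\iff c_{p,r}<0.\tag{7}$$

The set $\mathrm{PLRA}(Q)$ is defined by the constraints of PLRA and one linear constraint on Quality. The KKT conditions for $\frac12\sum x_{p,r}^2$ give $x_{p,r}=[M_0S_{p,r}+\alpha_p^0-\beta_r^0]$, where $\beta^0\ge0$ is supported on full reviewers. Adding $\Lambda c_{p,r}$ inside the bracket changes nothing for any $\Lambda>0$. A large $\Lambda$ gives (5), with $\beta=\beta^0+\Lambda w$.

Next freeze the entries equal to $0$ or $Q$. On the other entries, the KKT conditions for Entropy give $\ln x_{p,r}=M'S_{p,r}+\alpha'_p-\beta'_r$, where $\beta'\ge0$ is supported on full reviewers. This gives (6) with $\psi_r=e^{-\beta'_r}$. It also shows that all reviewers of $B$ are full.

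(a) This follows from (5), since $\beta_r=0\le\beta_{r'}$ and $Q\le1$.

(b) Suppose $x_{p,r}<z_{p,r}$ for some $r\notin B$. In row $p$, on higher levels we have $\mathbf x\le Q=\mathbf z$. On the level of $r$, (5) gives $x_{p,r'}\le x_{p,r}<z_{p,r'}$. On lower levels $\mathbf x$ vanishes by (a). This contradicts the equality of the row sums.

So every $r\notin B$ has load at least $L_r$ under $\mathbf x$, which gives $\mathcal O\subseteq B$. Since $\mathbf x$ and $\mathbf z$ have the same total, it also gives $b|B|\le\sum_{r\in B}L_r$.

(c) An anchored row equals $[\alpha_p]$ on more than $a/Q$ entries, so $\alpha_p<Q$. Also $\alpha_p>0$, as otherwise the row vanishes. By (a), the row is supported on $N(p)$, and by (5) its entries are below $Q$.

An edge to a reviewer outside $B$ now shows that $\phi_p=\alpha_p$ and $v_k+u_p=0$. By (7), an edge $(p,r)$ has $x_{p,r}>0$ exactly when $w_r=0$. Take $t_r=1-\psi_r$ if $w_r=0$, and $t_r=1$ otherwise.

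(d) Such a paper satisfies $\alpha_p-\beta_r=\alpha_p\psi_r$. If $\psi_r=1$ then $\beta_r=0$, contradicting $r\in B$. So $\alpha_p=\beta_r/(1-\psi_r)$. ∎

Put $W(X,Y)=e(X,Y)-|X||Y|/k$. Let $J=\min\{k,2j_0+1\}$. Let $N'(p)$ be the set of reviewers whose similarity with $p$ is one of the top $J$ levels, and put $W'(X,Y)=\sum_{p\in X}|N'(p)\cap Y|-J|X||Y|/k$.

**Lemma A.3.** *There is a constant $C$ such that whp*

$$|W(X,Y)|\le C\big(\sqrt{d|X||Y|}+n\big)\quad\text{for all }X\subseteq\mathcal P,\ Y\subseteq\mathcal R.\tag{8}$$

*For every sequence $s_0=o(n)$ there is a sequence $\tau_n\to0$ such that whp*

$$|W(X,Y)|,\ |W'(X,Y)|\le\tau_ns\sqrt d\quad\text{whenever }|X|,|Y|\le s\le s_0.\tag{9}$$

*Proof.* Bennett's inequality and a union bound over $2^{m+n}$ pairs give (8).

For (9), it suffices to treat each constant $\tau>0$ in place of $\tau_n$. Apply Bennett's inequality with $V=Js^2d/n$ and $y=\tau s\sqrt d$. The function $u\mapsto u\ln(1+\zeta/u)$ is increasing for $\zeta>0$, and eventually $\sqrt d\ge8/\tau$. So the exponent satisfies

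$$\frac{\tau s\sqrt d}2\ln\Big(1+\frac{\tau n}{Js\sqrt d}\Big)\ge4s\ln\frac{\tau^2n}{8Js}.$$

There are at most $(em/s)^s(en/s)^s$ pairs $(X,Y)$. The failure probability is at most $4\sum_{s=1}^{s_0}(O(s/n))^{2s}=o(1)$. ∎

**Lemma A.4.** *Assume the hypothesis of Theorem 2(b) and $(b-\mu)\sqrt d\to\infty$. Then whp no assignment is doubly optimal.*

*Proof.* Suppose $\mathbf x$ is doubly optimal, and put $s=|B|$. All high-probability events below are defined without reference to $\mathbf x$. We will find a reviewer in $B$ with load below $b$.

**The size of $B$.** Lemma A.2(b) and Cauchy–Schwarz give $s(b-\mu)^2\le\sum_r(L_r-\mu)^2$. By (2) with $\lambda=0$, the right side has expectation $O(n/d)$. Markov's inequality and Lemma A.1 give, whp,

$$ne^{-(j_0-3/4)d}\le s\le s_0:=\frac n{(b-\mu)\sqrt d}=o(n).$$

**Rare vertices.** Let $\delta=(b-(j_0-1)Q)/2>0$. Fix $\eta\in(0,1/2)$ with $j_0h(\eta)\ge j_0-1/4$, and put $U=\lceil\eta\delta d/(2a)\rceil$. For a small constant $\tau>0$, call the following vertices **rare**:

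- papers with $|N'(p)|\le\eta d$;
- reviewers that lie in $N'(p)$ for at least $j_0$ thin papers;
- reviewers with $U$ neighbors whose degrees differ pairwise by at most $2\tau\sqrt d$.

The first event is impossible if $J=k$. Otherwise it has probability at most $e^{1-j_0d}$, by (3). The second has probability at most $(O(d)e^{-h(\eta)d})^{j_0}$, again by (3).

For the third, every atom of $\mathrm{Bin}(n-1,1/k)$ is $O(d^{-1/2})$ because $k\ge2$. So for an absolute constant $C_1$ and large $n$, its probability is at most

$$\binom mUk^{-U}(C_1\tau)^{U-1}\le\Big(\frac{2eb}{\eta\delta}\Big)^U(C_1\tau)^{U-1}.$$

Choose $\tau$ so that this is at most $e^{-j_0d}$ for large $n$. The expected number of rare vertices is then $O(ne^{-(j_0-1/2)d})$. Whp their number is at most $ne^{-(j_0-5/8)d}=o(s)$.

**Crowded papers.** Let $\bar t=\frac1k\sum_rt_r$. Call $p$ **crowded** if

$$\Big|\sum_{r\in N(p)}t_r-\bar t\Big|>\tau\sqrt d\qquad\text{or}\qquad|N'(p)\cap B|>\eta d/2.$$

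For any set $X$ of at most $s$ papers, (9) gives

$$\Big|\sum_{p\in X}\Big(\sum_{r\in N(p)}t_r-\bar t\Big)\Big|=\Big|\int_0^1W(X,\{r:t_r>\theta\})\,\mathrm d\theta\Big|\le\tau_ns\sqrt d.$$

Thus at most $(\tau_n/\tau)s$ papers meet the first condition with a given sign. A paper meeting the second condition has $W'(\{p\},B)\ge\eta d/2-o(d)\ge\sqrt d$, so by (9) there are at most $\tau_ns$ of them. Altogether $o(s)$ papers are crowded.

**The contradiction.** Rare and crowded papers carry total probability $o(s)$. Since $s\ge1$, some non-rare $r\in B$ receives less than $\delta$ from them. Consider any other paper $p$.

If $p$ is thin, then $|N'(p)\setminus B|>\eta d/2>a/Q$. One of these reviewers receives less than $Q$ from $p$, so the row is supported on $N'(p)$ by Lemma A.2(a). As $r$ is not rare, these papers give it at most $(j_0-1)Q=b-2\delta$ in total.

If $p$ is not thin, then $|N(p)\setminus B|>\eta d/2$, so $p$ is anchored. Lemma A.2(c) gives

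$$x_{p,r}\le\alpha_p\le\frac{2a}{\eta d},\qquad\frac a{\alpha_p}=D_p-\sum_{r'\in N(p)}t_{r'}.$$

By Lemma A.2(d), those with $x_{p,r}>0$ share one value of $\alpha_p$. They are not crowded, so their degrees differ pairwise by at most $2\tau\sqrt d$. There are therefore at most $U-1$ of them, and they give $r$ less than $\delta$ in total.

The load of $r$ is below $b$, contradicting Lemma A.2(b). ∎

**Lemma A.5.** *Assume $(b-\mu)\sqrt d\le K$ for a constant $K$. Then whp no assignment is doubly optimal.*

*Proof.* The degrees on each side of the graph are independent binomial variables with variance $\Theta(d)$. By the central limit theorem and the law of large numbers, whp each side has the following **spread property**: at least a third of its vertices have degree at most the expected degree, and $\Omega(n)$ exceed the expected degree by at least $(4K+1)\sqrt d$.

Suppose there is an infinite sequence of instances that satisfy (8) and the spread property and have a doubly optimal $\mathbf x$. We derive a contradiction deterministically.

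Splitting by sign in (8) gives, for every $Y\subseteq\mathcal R$,

$$\sum_p|W(\{p\},Y)|=O(n\sqrt d).\tag{10}$$

So if $|Y|=\Omega(n)$, all but $o(n)$ papers have $(1+o(1))|Y|/k$ neighbors in $Y$. The same holds with the sides exchanged.

**Step 1: along no subsequence is $\beta$ constant on all but $o(n)$ reviewers, or $\alpha$ constant on all but $o(n)$ papers.**

Suppose $\beta_r=\beta^*$ on a set $Y_0$ of size $n-o(n)$. By (8), the set $X_0$ of papers with $e(p,Y_0)<d/2$ has size $O(n/d)$. Put $g_p=[\alpha_p-\beta^*]$ outside $X_0$, and $g_p=0$ on $X_0$.

The row sums give $g_p\le2a/d<Q$. By (5), on $(\mathcal P\setminus X_0)\times Y_0$ the assignment equals $g_p$ on edges and $0$ elsewhere.

The numbers $g_pe(p,Y_0)$ are each at most $a$, and they sum to $am-o(n)$. Also $\sum_p|e(p,Y_0)-d|=o(nd)$ by (10). Consequently

$$g_p=\frac ad(1+\gamma_p),\qquad|\gamma_p|\le1,\qquad\sum_p|\gamma_p|=o(n).$$

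For $Y\subseteq Y_0$, inequality (8) and Cauchy–Schwarz give

$$\sum_p\gamma_pW(\{p\},Y)=\int_0^1\big(W(\{\gamma>\theta\},Y)-W(\{\gamma<-\theta\},Y)\big)\,\mathrm d\theta=o(n\sqrt d).$$

The papers of $X_0$ carry total probability $O(n/d)$. So if $|Y|=\Omega(n)$, the average load of $Y$ is

$$\frac{x(\mathcal P,Y)}{|Y|}=\frac1k\sum_pg_p+\frac ad\cdot\frac{W(\mathcal P,Y)}{|Y|}+o(d^{-1/2}).\tag{11}$$

Let $Y_+$ and $Y_-$ be the high-degree and low-degree sets of the spread property, intersected with $Y_0$. By (11), the average load of $Y_+$ exceeds that of $Y_-$ by at least $(4K+1-o(1))/\sqrt d$.

On the other hand, the average load of $Y_+$ is at most $b$. That of $Y_-$ is at least $b-4K/\sqrt d$, because $|Y_-|\ge n/4$ and the total unused capacity is at most $Kn/\sqrt d$. This is a contradiction.

For $\alpha$, exchange the sides, replacing $a$ by $b$ and the expected degree $d$ by $m/k$. The derivation of (11) is unchanged, because $am=bn-o(n)$. It shows that two sets of papers have average row sums differing by $\Omega(d^{-1/2})$. But all row sums equal $a$.

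**Step 2: after discarding $o(n)$ vertices, $\alpha_p>\beta_r$ for all remaining pairs.**

Let $i$ be the largest index for which the $i$-th smallest $\alpha_p$ is at most the $i$-th largest $\beta_r$, with $i=0$ if there is none. Discarding these $2i$ extreme vertices suffices, so we must show $i=o(n)$.

Otherwise, along a subsequence, there is $\theta$ such that $X=\{p:\alpha_p\le\theta\}$ and $Y=\{r:\beta_r\ge\theta\}$ both have size $\Omega(n)$. By (5), $x(X,Y)=0$. Since $\mu\to b$, we get $x(X^c,Y)=\Omega(n)$, and hence $|X^c|=\Omega(n)$.

All but $o(n)$ reviewers have $(1+o(1))|X|/k$ neighbors in $X$ and $(1+o(1))|X^c|/k$ neighbors in $X^c$. For such an $r\notin Y$, equation (5) gives

$$b\ge x(X^c,r)\ge e(X^c,r)\min\{Q,\theta-\beta_r\}.$$

This forces $\theta-\beta_r<Q$. Then (5) gives $x(X,r)\le e(X,r)(\theta-\beta_r)$, so

$$\frac{x(X,r)}{|X|}\le(1+o(1))\frac{x(X^c,r)}{|X^c|}.$$

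Summing over these reviewers yields $a-o(1)\le a-x(X^c,Y)/|X^c|+o(1)$. This contradicts $x(X^c,Y)=\Omega(n)$.

**Step 3: almost all papers have the same $\alpha_p$.**

By Step 1, $\Omega(n)$ reviewers have $\beta_r$ different from a median value. Cutting just above or just below that value gives sets $Y_1,Y_2$ of undiscarded reviewers, each of size $\Omega(n)$, with $\max_{Y_1}\beta<\min_{Y_2}\beta$.

Represent $r$ by the point $(\beta_r,\psi_r)$. The ham-sandwich theorem [15] gives a line such that each of its closed half-planes contains at least half of $Y_1$ and at least half of $Y_2$, counted with multiplicity. The separation of $Y_1$ and $Y_2$ prevents this line from being vertical. So it is the graph of an affine function $F$. The four sets

$$Y_i^+=\{r\in Y_i:\psi_r\ge F(\beta_r)\},\qquad Y_i^-=\{r\in Y_i:\psi_r\le F(\beta_r)\}\qquad(i=1,2)$$

all have size $\Omega(n)$.

By (10), all but $o(n)$ papers are undiscarded and have more than $a/Q$ neighbors in each of the four sets. By Step 2, such a paper has an edge with $0<x_{p,r}<Q$ into each set. On these edges, (5) and (6) give $\psi_r=F_p(\beta_r)$, where $F_p(y)=(\alpha_p-y)/\phi_p$.

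The affine function $F_p-F$ thus has a zero in the convex hull of $\beta(Y_1)$ and another in the convex hull of $\beta(Y_2)$. These intervals are disjoint, so $F_p=F$. Hence $\alpha_p$ is the unique zero of $F$ for all but $o(n)$ papers, contradicting Step 1. ∎

Every subsequence has a further subsequence covered by Lemma A.4 or Lemma A.5. This proves Theorem 2(b). ∎
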